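# NONNEGATIVE MATRIX FACTORIZATION WITH ONE, TWO AND THREE MISSING VERTICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonnegative Matrix Factorization (NMF) is NP-hard in general, but tractable when every vertex of the simplex covering the data is itself a data column. We determine how many vertices can be missing before tractability is lost. Our setting is exact factorization with inner dimension equal to the rank. The rank is unbounded, and no conditioning or general position is assumed. With at most one missing vertex, the problem is in NC. With at most two, it is solvable in polynomial time and is P-complete. With at most $k$, for any fixed $k\ge3$, it is NP-complete. Hardness already holds for matrices with one more column than their rank, and, unless NP = RP, a promise of uniqueness does not remove it. Our algorithms rest on *Parallel Vertex Pursuit* (PVP), which finds all $s$ vertices of a noiseless separable simplex in $O(\log s)$ rounds of simultaneous gradient selections.

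***Index Terms*—** Nonnegative matrix factorization, separability, greedy pursuit, parallel algorithms, computational complexity

## 1. INTRODUCTION

Exact NMF asks whether a nonnegative $n\times m$ matrix $Y$ of rank $s$ can be written as $AX$ with $A\in\mathbb R_+^{n\times s}$ and $X\in\mathbb R_+^{s\times m}$. We call such a pair a *factorization*, and the columns of $A$ its *vertices*. Factorizations that differ only by scaling and permuting vertices are identified.

The problem is NP-hard [1]. It becomes polynomial under separability, which requires every vertex to occur in the data [2] [3]. For instance, Gradient Vertex Pursuit (GVP), due to Tran, Xiong, Chin and Tran [4], then identifies one new vertex per iteration. However, a single material without a pure pixel, or a single topic without an anchor word, violates separability. The following definition measures the violation.

**Definition 1** (Missing vertices)**.** *A vertex is* visible *if it is a positive multiple of a column of $Y$, and* missing *otherwise.*

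The analysis of GVP suggests two questions. How many vertices must be visible for the factorization to be computable? And must they be found one after another? We answer both for exact NMF.

### 1.1. Notation

We write $A_j$ for a column of $A$ and $A_{\mathcal S}$ for the columns indexed by $\mathcal S$. The unit vectors are $e_i$, the Euclidean norm is $\|\cdot\|$, and $\triangle$ denotes symmetric difference.

Inputs are rational, of bit length $L$. The class NC consists of the problems solved by uniform circuits of polynomial size and polylogarithmic depth. A P-complete problem is not in NC unless P = NC. We use the fact that products, inverses, ranks and maximal independent sets of rows of rational matrices are computable in polynomial size and depth $O(\log^2L)$ [5] [6].

### 1.2. Problem statement

**Problem 2** ($\mathrm{NMF}_k$)**.** *Given a nonnegative rational matrix $Y$, decide whether it has a real factorization of inner dimension $s=\operatorname{rank}Y$ with at most $k$ missing vertices.*

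Only $k$ is fixed, and the visible vertices are not given. Our main result classifies this problem for every $k$.

**Theorem 3** (Trichotomy)**.**

(a) *$\mathrm{NMF}_0$ and $\mathrm{NMF}_1$ are in NC. A factorization of the required kind, if one exists, is computed in depth $O(\log^4L)$.*

(b) *$\mathrm{NMF}_2$ is P-complete. A rational factorization of the required kind, if any real one exists, is computed in polynomial time.*

(c) *$\mathrm{NMF}_k$ is NP-complete for every fixed $k\ge3$. It is NP-hard already for matrices with entries in $\{0,\dots,16\}$ and $s+1$ columns, of which $s-3$ are marked and are vertices of every factorization. Unless NP = RP, no polynomial-time algorithm factorizes all such matrices that have exactly one factorization.*

Polynomial algorithms are known for $k=0$ [3] [4] [7] and for fixed rank [3] [8]. Other guarantees beyond separability need faces of the simplex to be well populated by data [9] [10]. We know of no published worst-case polynomial algorithm for unbounded rank, even when $k=1$. Random linear functions find vertices in parallel, but the number needed depends on the geometry of the polytope [11]. On the negative side, the reduction in [1] uses a separate geometric gadget for each Boolean variable, so it gives no constant bound on the number of missing vertices.

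Our proofs borrow several ideas. Enclosing ellipsoids were used for separable NMF by Mizutani [12] and by Gillis and Vavasis [13]. Our weight update is the multiplicative iteration for optimal design [14], and its averaging analysis is due to Cohen, Cousins, Lee and Yang [15]. That analysis gives constant accuracy in logarithmically many steps. We reach the exact vertices by alternating it with the selection rule of [4]. Finally, the idea that a single nonconvex quadratic can force many variables to be Boolean comes from Pardalos and Vavasis [16] and Matsui [17].

## 2. THEORETICAL FOUNDATION

In Sections 2 and 3, we assume $Y\ne0$, delete zero columns, scale the others to sum to one, and remove duplicates. The columns of $A$ and $X$ can then be taken to sum to one as well. The *visible set* $\mathcal S$ of a factorization indexes the columns of $Y$ that are vertices.

We first remove the missing vertices by a projection. This distorts the data, but the distortion of each column is small compared with its distance from the visible vertices.

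**Definition 4** (Sharp basis)**.** *Let $Z\in\mathbb R^{d\times m}$. An index set $\mathcal S$ is a* sharp basis *of $Z$ if $Z_{\mathcal S}$ is invertible and, for each $j\notin\mathcal S$, the vector $x_j=Z_{\mathcal S}^{-1}Z_j$ can be written as $\xi_j+\eta_j$ with*
$$\xi_j\ge0,\qquad \|\xi_j\|_1\le1,\qquad \rho_j:=1-\|\xi_j\|_\infty>0,\qquad \|\eta_j\|\le\rho_j/4.$$

We index coordinates by $\mathcal S$, so $x_i=e_i$ for $i\in\mathcal S$, and write $x_{ij}$ for coordinate $i$ of $x_j$.

**Claim 5.** *For a sharp basis, $\|x_j\|<1$ whenever $j\notin\mathcal S$. Moreover, for all $j$,*
$$\min_{i\in\mathcal S}\|x_j-e_i\|\le8\,(1-\|x_j\|^2),\tag{1}$$
$$\|x_j-e_i\|\le3\,(1-x_{ij})\quad\text{for all } i\in\mathcal S.\tag{2}$$

*Proof.* For $j\in\mathcal S$, put $\xi_j=e_j$, $\eta_j=0$ and $\rho_j=0$. For every $j$ we have $\|\xi_j\|^2\le1-\rho_j$, so $\|x_j\|\le1-\rho_j/4$.

Let $a=1-\xi_{ij}\ge\rho_j$. Then $\|x_j-e_i\|\le\sqrt2\,a+a/4\le2a$ and $1-x_{ij}\ge3a/4$, which gives (2). Choosing $i$ with $a=\rho_j$ gives $\|x_j-e_i\|\le8(1-\|x_j\|)$, and hence (1). ∎

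For a subspace $K$, let $Y/K$ be the matrix obtained by projecting the columns of $Y$ orthogonally onto $K^\perp$ and keeping a maximal independent set of rows. Its columns satisfy exactly the linear relations that the columns of $Y$ satisfy modulo $K$.

**Lemma 6.** *Suppose a factorization has $h$ missing vertices and visible set $\mathcal S$, with $|\mathcal S|>16h^2$. Then there are a set $E\subset\mathcal S$ of size $16h^2$ and $h$ index pairs $(l,l')$ with the following property. If $K$ is spanned by the columns of $Y_E$ and the $h$ differences $Y_l-Y_{l'}$, then $\mathcal S\setminus E$ is a sharp basis of $Y/K$.*

*Proof.* Since $A$ is injective, we may work with the columns of $X$. If $h=0$, take $\xi_j=X_j$ and $\eta_j=0$. Otherwise, split $X$ into the rows $U$ of the visible vertices and the rows $V$ of the missing ones. Then $U_{\mathcal S}=I$, $V_{\mathcal S}=0$ and $\operatorname{rank}V=h$.

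For $j\notin\mathcal S$, choose $j'\in\mathcal S$ maximizing $U_{j'j}$. Put $\delta_j=1-U_{j'j}$, which is positive because the columns are distinct, and define
$$D_j=(X_j-X_{j'})/\delta_j.$$
This vector has $\ell_1$ norm 2. Its lower block is $V_j/\delta_j$, and we denote its upper block by $D_j^U$.

Choose a set $J$ of $h$ indices outside $\mathcal S$ maximizing $|\det(V_l/\delta_l)_{l\in J}|$. By Cramer's rule,
$$V_j/\delta_j=\sum_{l\in J}t_{lj}V_l/\delta_l\quad\text{with } |t_{lj}|\le1.$$
Therefore, modulo the vectors $D_l$ with $l\in J$, the column $X_j$ has lower block zero and upper block
$$U_j-\delta_j\sum_{l\in J}t_{lj}D_l^U.\tag{3}$$

Let $b=\sum_{l\in J}|D_l^U|$, with absolute values taken entrywise, so $\|b\|_1\le2h$. Let $E$ index the $16h^2$ largest entries of $b$, and let $\lambda$ be the smallest of them. Then
$$\sum_{i\in\mathcal S\setminus E}b_i^2\le\lambda\,(2h-16h^2\lambda)\le\frac1{16}.\tag{4}$$

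Take the pairs $(l,l')$ with $l\in J$. The vectors $X_i$ for $i\in\mathcal S$ and $D_l$ for $l\in J$ form a basis of $\mathbb R^s$, so $\mathcal S\setminus E$ indexes a basis modulo $K$. For $j\notin\mathcal S$, the coordinates of column $j$ in this basis are the entries of (3) outside $E$. Let $\xi_j$ be the corresponding restriction of $U_j$. Then $\rho_j\ge\delta_j$, and (4) gives $\|\eta_j\|\le\delta_j/4$. For $j\in E$, take $\xi_j=\eta_j=0$. ∎

It remains to find a sharp basis. For $Z$ of rank $d$ and positive weights $w\in\mathbb R^m$, define
$$M(w)=\sum_jw_jZ_jZ_j^T,\qquad g_j(w)=Z_j^TM(w)^{-1}Z_j.$$
Each column $j$ casts a *vote* of weight $w_j$ for the index
$$\operatorname*{argmax}_l\ Z_j^TM(w)^{-1}Z_l,\tag{5}$$
with ties going to the smallest index. This is the selection rule of GVP for the loss $r\mapsto r^TM(w)^{-1}r$, applied to column $j$ at coefficient vector zero. Let $\mathcal T(w)$ be the set of indices that receive total weight greater than $1/4$.

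**Theorem 7.** *If $\mathcal S$ is a sharp basis of $Z$ and $w>0$, then*
$$|\mathcal T(w)\,\triangle\,\mathcal S|\le1412\,\Gamma,\qquad\text{where }\ \Gamma=\sum_{i\in\mathcal S}g_i(w)+\|w\|_1-2d.$$

*Proof.* The votes and the numbers $g_j$ do not change when $Z$ is multiplied on the left by an invertible matrix. So assume $Z_j=x_j$. Write $M=M(w)$ and $u_j=M^{-1}x_j$, and set
$$\kappa_j=\|u_j-x_j\|^2+(1-\|x_j\|^2).$$
Both summands are nonnegative. We have $\sum_jw_ju_jx_j^T=I$ and $\sum_jw_j\|u_j\|^2=\operatorname{tr}M^{-1}=\sum_{i\in\mathcal S}g_i$. Expanding the square therefore gives
$$\sum_jw_j\kappa_j=\Gamma.\tag{6}$$

Suppose $\kappa_j\le1/64$. By (1), some $i\in\mathcal S$ satisfies $\|x_j-e_i\|\le8\kappa_j\le\sqrt{\kappa_j}$. Hence $\|u_j-e_i\|\le2\sqrt{\kappa_j}\le1/4$. For each $l\ne i$ we have $x_l\ne e_i$, and (2) gives
$$u_j^T(x_l-e_i)\le\Big(-\frac13+\frac14\Big)\|x_l-e_i\|<0.$$
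Thus $j$ votes for $i$. By (6), the columns with $\kappa_j>1/64$ have total weight at most $64\Gamma$. Consequently $|\mathcal T(w)\setminus\mathcal S|\le256\,\Gamma$.

Next, let $v_j=e_i$ if $j$ votes for $i\in\mathcal S$, and $v_j=0$ otherwise. Put $p_j=(u_j+x_j)/2$. If $\kappa_j\le1/64$, the bounds above give $\|p_j-v_j\|\le\frac32\sqrt{\kappa_j}$. Otherwise $\|p_j-v_j\|\le2+\frac12\sqrt{\kappa_j}\le17\sqrt{\kappa_j}$. Hence
$$\sum_jw_j\|p_j-v_j\|^2\le289\,\Gamma.\tag{7}$$

Every coordinate $i$ satisfies $\sum_jw_jp_{ij}^2\ge\sum_jw_ju_{ij}x_{ij}=1$. If $i\in\mathcal S\setminus\mathcal T(w)$, then also $\sum_jw_jv_{ij}^2\le1/4$. By the triangle inequality, such a coordinate contributes at least $1/4$ to (7). So $|\mathcal S\setminus\mathcal T(w)|\le1156\,\Gamma$. ∎

## 3. PARALLEL VERTEX PURSUIT ALGORITHM

By Theorem 7, good weights give a good estimate of $\mathcal S$. Conversely, a good estimate is a warm start for computing better weights. The algorithm alternates these two steps.

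**Algorithm 8** (**PVP**).

**Input:** *a matrix $Z\in\mathbb Q^{d\times m}$ of rank $d\ge1$.*

**Output:** *an index set $\mathcal T$.*

**Procedure:**

1. *Set $\varepsilon=1/5000$, $\gamma=\varepsilon/m$, $N=\lceil\log_2(1/\gamma)\rceil/\varepsilon$ and $\mathcal T=\emptyset$.*
2. *Set $w_j^0=1$ for $j\in\mathcal T$, and $w_j^0=\gamma$ otherwise.*
3. *For $t=0,\dots,N-1$, let each $w_j^{t+1}$ be the least positive integer multiple of $\gamma$ that is at least $w_j^t\,g_j(w^t)$.*
4. *Set $\bar w=\frac1N\sum_{t=0}^{N-1}w^t$ and replace $\mathcal T$ by $\mathcal T(\bar w)$.*
5. *Return $\mathcal T$ if Steps 2–4 have been run $\lfloor\log_2d\rfloor+1$ times. Otherwise go to Step 2.*

**Theorem 9** (Correctness of PVP)**.** *On every input, PVP runs in polynomial size and depth $O(\log^4L)$. If $Z$ has a sharp basis $\mathcal S$, then PVP returns $\mathcal S$.*

*Proof.* We have $w_jZ_jZ_j^T\preceq M(w)$, so $w_jg_j(w)\le1$. Taking a trace gives $\sum_jw_jg_j(w)=d$. Since $1/\gamma$ is an integer, all weights $w_j^t$ are multiples of $\gamma$ in $[\gamma,1]$, and bit lengths do not accumulate. There are $O(\log^2L)$ updates and votes, each of depth $O(\log^2L)$.

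Consider a round that starts from $\mathcal T$. For $t\ge1$ we have $\|w^t\|_1\le d+\varepsilon$, while $\|w^0\|_1\le d+|\mathcal T\setminus\mathcal S|+\varepsilon$. As $N\ge1/\varepsilon$,
$$\|\bar w\|_1\le d+\varepsilon+\varepsilon|\mathcal T\setminus\mathcal S|.\tag{8}$$

For $i\in\mathcal S$, the function $1/g_i(w)=\min\{u^TM(w)u:u^TZ_i=1\}$ is concave in $w$. Concavity, the arithmetic–geometric mean inequality and Step 3 give
$$g_i(\bar w)\le\Big(\prod_{t=0}^{N-1}g_i(w^t)\Big)^{1/N}\le\Big(\frac{w_i^N}{w_i^0}\Big)^{1/N}.$$
The right side is at most 1 if $i\in\mathcal T$, and at most $2^\varepsilon\le1+\varepsilon$ otherwise. With (8), this yields $\Gamma\le\varepsilon(|\mathcal T\triangle\mathcal S|+1)$ at $\bar w$. Theorem 7 then gives
$$|\mathcal T(\bar w)\triangle\mathcal S|\le\tfrac13\big(|\mathcal T\triangle\mathcal S|+1\big).$$
Because the error is an integer, it is at least halved in each round. It starts at $d$, so it ends at zero. ∎

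For separable data of rank $s$ with $s$ vertices, one call to PVP finds them all. With missing vertices, we try every projection allowed by Lemma 6.

**Corollary 10.** *For fixed $k$, one can compute, in polynomial size and depth $O(\log^4L)$, a list containing the visible set of every factorization with at most $k$ missing vertices.*

*Proof.* Treat all $h\le\min(k,s)$ in parallel. If $s-h\le16h^2$, list all index sets of size $s-h$. Otherwise, consider each choice of $E$ and of $h$ pairs, and list $E\cup\mathrm{PVP}(Y/K)$. There are at most $m^{16h^2+2h}$ choices. Lemma 6 and Theorem 9 give completeness. ∎

We now construct the missing vertices.

*Proof of the upper bounds in Theorem 3.* Take a listed set $\mathcal S$ for which $Y_{\mathcal S}$ has independent columns and $h=s-|\mathcal S|\le k$. Choose $h$ further columns $B$ of $Y$ that complete it to a basis, and write $Y=Y_{\mathcal S}U^0+BV^0$.

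The vertices of a factorization form a basis of the column space of $Y$. If they begin with $Y_{\mathcal S}$, the change of basis is block triangular. Such factorizations are therefore exactly the pairs
$$A=\big[\,Y_{\mathcal S},\ (B-Y_{\mathcal S}G)Q^{-1}\big]\ge0,\qquad X=\begin{bmatrix}U^0+GV^0\\QV^0\end{bmatrix}\ge0,\tag{9}$$
where $G\in\mathbb R^{|\mathcal S|\times h}$ and $Q\in\mathbb R^{h\times h}$ is invertible. By Corollary 10, it suffices to solve (9) for every listed set.

*Case $h\le1$.* For $h=0$, check that $U^0\ge0$. For $h=1$, the row $V^0$ has an entry equal to 1, so $Q>0$ and we may scale to $Q=1$. Every feasible $G$ satisfies
$$G_i\ge G_i^*:=\max_{j:\,V_j^0>0}\big(-U_{ij}^0/V_j^0\big).$$
Since $Y_{\mathcal S}\ge0$, lowering a feasible $G$ to $G^*$ preserves (9). It is enough to test $G^*$, which proves (a).

*Case $h=2$.* Any solution of (9) satisfies the linear inequalities
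$$U^0+GV^0\ge0,\qquad R:=(B-Y_{\mathcal S}G)V^0\ge0.\tag{10}$$
Conversely, if (10) is feasible, linear programming finds a rational solution. The matrix $R$ is nonnegative and has rank two. As is well known [18], its normalized nonzero columns lie on a segment, and the two extreme ones give a nonnegative factorization of $R$. Adding $Y_{\mathcal S}(U^0+GV^0)$ gives a factorization of $Y$. Hence $\mathrm{NMF}_2$ is in P.

*Membership in NP.* Introduce $Q'$ with $QQ'=I$. Apart from $QV^0\ge0$, the conditions in (9) are linear inequalities in the entries of $G$, with coefficients affine in $Q'$. A feasible linear system has a solution obtained by making a nonsingular square subsystem tight and setting the other unknowns to zero. The subsystem may be empty. The certificate specifies $\mathcal S$ and the rows and columns of this subsystem.

Cramer's rule eliminates $G$. What remains is a system of polynomial sign conditions, including nonvanishing of the determinant, in the at most $2k^2$ entries of $Q$ and $Q'$. These polynomials have polynomial degree and bit length, and are computable in polynomial time by interpolation. Real solvability of such a system is decidable in polynomial time when the number of variables is fixed [19]. ∎

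**Computational complexity.** Table 1 summarizes the classification. The counts for $k\ge1$ have not been optimized, and we do not claim that those algorithms are practical.

**Table 1.** Exact NMF with at most $k$ missing vertices.

| $k$ | Calls to PVP | Completion step | Complexity |
|---|---|---|---|
| 0 | 1 | linear system | NC |
| 1 | $O(m^{18})$ | closed form | NC |
| 2 | $O(m^{68})$ | linear program | P-complete |
| fixed, $\ge3$ | $m^{O(k^2)}$ | system (9) | NP-complete |

## 4. HARD INSTANCES

Both reductions produce matrices whose columns satisfy a single linear relation. We split the column indices into a left side and a right side, and call a row vector *balanced* if its sums over the two sides agree.

Suppose the rows of $Y$ are balanced and $\operatorname{rank}Y=m-1$. A factorization is then the same as a nonnegative basis of the balanced vectors whose cone contains every row of $Y$. The basis vectors are the rows of $X$. Column $j$ is a multiple of a vertex exactly when just one basis vector is nonzero at $j$.

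**Lemma 11.** *Let $Y\ge0$ have balanced rows, and partition its column indices into $P$ and $F$. Suppose $Y$ has*

- *for each $i\in P$, a row that is positive at $i$ and zero on $P\setminus\{i\}$;*
- *$|F|-1$ independent rows supported on $F$.*

*Then $\operatorname{rank}Y=m-1$. Up to scaling, the basis of any factorization consists of $|F|-1$ vectors supported on $F$ and, for each $i\in P$, a vector $\varphi_i$ that agrees with $e_i$ on $P$.*

*Proof.* The $m-1$ listed rows are independent. Fix $i\in P$. Of these rows, $m-2$ vanish at $i$, so they use no basis vector that is positive at $i$. If two basis vectors were positive at $i$, these $m-2$ rows would lie in the span of $m-3$ vectors. Hence exactly one basis vector $\varphi_i$ is positive at $i$. The listed row for $i$ must use it, so $\varphi_i$ vanishes on $P\setminus\{i\}$. ∎

In particular, the columns in $P$ are vertices of every factorization, and at most $|F|-1$ vertices are missing. A row $y$ lies in the cone of the basis exactly when its *residual* $y-\sum_{i\in P}y_i\varphi_i$ lies in the cone of the basis vectors supported on $F$.

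We will encode linear equations in variables $\beta\in[0,1]^{\mathcal I}$. Give each variable a complement through $\beta_i+\bar\beta_i=1$, and use complements to remove negative coefficients. Each equation then has the *standard form* $c^T\beta=b$ with $c\ge0$, and every variable has a positive coefficient in some equation. All equations used below satisfy $0\le b\le\|c\|_1$.

Our basic gadget, $\mathrm{AND}(x,x';y)$, is the usual linear relaxation of a product. It has three fresh variables and reads
$$y+\sigma_1=x,\qquad y+\sigma_2=x',\qquad y+\sigma_1+\sigma_2+\sigma_3=1.$$
It is equivalent to $\max(0,x+x'-1)\le y\le\min(x,x')$. If $x\in\{0,1\}$, its unique solution has $y=xx'$. In general,
$$xx'-y\le\min\{xx',(1-x)(1-x')\}\le x(1-x),\tag{11}$$
where the last step averages the two terms with weights $1-x$ and $x$. Together with $x+y=1$ for negation, this gadget simulates any Boolean circuit on Boolean inputs.

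### 4.1. Two missing vertices

Write $\langle f_1,f_2,f_3,f_4\rangle$ for a vector supported on four special columns $1,2,3,4$, which are disjoint from $\mathcal I$. Column 1 is omitted in this subsection.

Given a system in standard form, take $P=\mathcal I$ and $F=\{2,3,4\}$. The left side is $\mathcal I\cup\{4\}$ and the right side is $\{2,3\}$. The rows of $Y$ are
$$\psi_1=\langle0,1,0,1\rangle,\qquad\psi_2=\langle0,0,1,1\rangle,\tag{12}$$
$$e_i+\langle0,1,1,1\rangle\quad\text{for each } i\in\mathcal I,\tag{13}$$
$$\sum_ic_ie_i+\langle0,\,b,\,\|c\|_1-b,\,0\rangle\quad\text{for each equation } c^T\beta=b.\tag{14}$$

*Proof of hardness in Theorem 3(b).* The rows are balanced, and Lemma 11 applies. Suppose a factorization exists. Each $\varphi_i$ is used by a row (14), so its special entries vanish outside columns 2 and 3. Balance forces
$$\varphi_i=e_i+\langle0,\beta_i,1-\beta_i,0\rangle\quad\text{for some }\beta_i\in[0,1].\tag{15}$$
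The residual of (14) is $\langle0,\,b-c^T\beta,\,c^T\beta-b,\,0\rangle$. It is nonnegative only if $c^T\beta=b$.

Conversely, given a solution $\beta$, take the basis consisting of (12) and (15). The rows (14) have residual zero, and the rows (13) have residual $(1-\beta_i)\psi_1+\beta_i\psi_2$.

Thus $Y$ has a factorization exactly when the system is feasible, and every factorization has at most two missing vertices. Apply this to the equations of a circuit, with its inputs fixed and its output set to 1. We obtain a logspace reduction from the circuit value problem, which is P-complete [20]. ∎

GVP also handles polytopes that are not simplices. In that generality, no NC algorithm exists unless P = NC.

**Proposition 12.** *Given a nonnegative matrix and the number of vertices of the convex hull of its columns, it is P-hard to identify those vertices.*

*Proof.* Let $C\beta=\mathbf b$ be the standard form system of a circuit with fixed inputs and unconstrained output variable $o$. Take the columns $(C_i;[i=o];e_i)$ and $(0;0;e_i)$ for $i\in\mathcal I$, together with $(\mathbf b;0;\mathbf 1)$ and $(\mathbf b;1;\mathbf 1)$.

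Comparing supports shows that the first $2|\mathcal I|$ columns span distinct extreme rays. The column $(\mathbf b;\sigma;\mathbf 1)$ lies in their cone exactly when $\sigma$ is the value of the circuit. After normalization there are always $2|\mathcal I|+1$ vertices, and the one remaining column reveals that value. ∎

### 4.2. Three missing vertices

A third missing vertex lets us add one nonlinear inequality to the linear system. One is enough.

**Lemma 13.** *From a Boolean circuit, one can construct in polynomial time a standard form system with two distinguished variables $\theta,\tau$ and the following properties. Its solutions with $\tau\ge\theta(1-\theta)$ correspond bijectively to the satisfying assignments. All of them have $\tau=\theta(1-\theta)$ and $\theta<1$. All the numbers $c_i$, $b$ and $\|c\|_1-b$ belong to $\{0,\dots,16\}$.*

*Proof.* Start with the equations of the circuit on inputs $x_1,\dots,x_\nu$, with output set to 1. Add $\theta_0=z_0=0$ and, for $i=1,\dots,\nu$,
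$$\mathrm{AND}(x_i,\theta_{i-1};y_i),\qquad4\theta_i=3x_i+\theta_{i-1},\qquad16z_i=9x_i+6y_i+z_{i-1}.$$
Let $\theta=\theta_\nu$, and add $\tau+z_\nu=\theta$. Passing to standard form gives the stated bound of 16.

By (11),
$$\begin{aligned}16(z_i-\theta_i^2)&=9x_i(1-x_i)-6(x_i\theta_{i-1}-y_i)+(z_{i-1}-\theta_{i-1}^2)\\&\ge3x_i(1-x_i)+(z_{i-1}-\theta_{i-1}^2).\end{aligned}$$
By induction, $z_\nu\ge\theta^2$, strictly unless every $x_i$ is Boolean. The condition $\tau\ge\theta(1-\theta)$ says that $z_\nu\le\theta^2$. It therefore forces $x$ to be a satisfying assignment.

Conversely, a satisfying assignment determines all other variables uniquely. They lie in $[0,1]$, with $z_i=\theta_i^2$ and $\theta_i<1$. ∎

*Proof of hardness in Theorem 3(c).* Take the system of Lemma 13. Restore column 1 and add two columns $p,q$. Let $P=\mathcal I\cup\{p,q\}$ and $F=\{1,2,3,4\}$. The left side is $\mathcal I\cup\{1,4\}$ and the right side is $\{2,3,p,q\}$. The rows of $Y$ are (12)–(14) and the seven rows of Table 2. There $e_\theta$, $e_\tau$ and $e_{\bar\tau}$ are the unit vectors of the corresponding variables.

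**Table 2.** The additional rows, and their residuals under (15) and (16).

| | Row | Residual |
|---|---|---|
| R1 | $\langle1,1,1,1\rangle$ | $\langle1,1,1,1\rangle$ |
| R2 | $e_p+\langle1,1,1,2\rangle$ | $\langle\alpha,1,1,2-\alpha\rangle$ |
| R3 | $e_q+\langle1,1,1,2\rangle$ | $\langle1-\alpha,1,1,1+\alpha\rangle$ |
| R4 | $e_p+e_q+\langle1,0,0,1\rangle$ | $0$ |
| R5 | $e_\theta+\langle1,1,1,0\rangle$ | $\langle1,1-\theta,\theta,0\rangle$ |
| R6 | $e_p+e_\tau+\langle1,2,1,2\rangle$ | $\langle\alpha,2-\tau,\tau,2-\alpha\rangle$ |
| R7 | $e_q+e_{\bar\tau}+\langle1,1,2,2\rangle$ | $\langle1-\alpha,\tau,2-\tau,1+\alpha\rangle$ |

All rows are balanced and have entries in $\{0,\dots,16\}$. Rows (12), (13) and R1–R3 meet the hypotheses of Lemma 11. Hence $m=s+1$, and the $s-3$ columns in $P$ are vertices of every factorization.

Consider any factorization. As in Section 4.1, the rows (14) force (15) for $i\in\mathcal I$, with $\beta$ solving the linear system. Row R4 dominates $\varphi_p+\varphi_q$, so both vectors vanish in columns 2 and 3. By balance, each has total mass one in columns 1 and 4. Comparing with R4 again gives
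$$\varphi_p=e_p+\langle1-\alpha,0,0,\alpha\rangle,\qquad\varphi_q=e_q+\langle\alpha,0,0,1-\alpha\rangle\tag{16}$$
for some $\alpha\in[0,1]$.

Next we determine the three basis vectors supported on $F$. A balanced vector supported in $\{2,4\}$ is a multiple of $\psi_1$, so $\psi_1$ must be in the basis. Likewise, so must $\psi_2$. The residual of R5 vanishes in column 4 and can use neither of them. The third vector is therefore
$$\psi_3=\langle1,1-\theta,\theta,0\rangle.$$
Thus the whole basis is determined by $(\beta,\alpha)$.

Conversely, each solution $\beta$ of the linear system and each $\alpha\in[0,1]$ define a nonnegative basis in this way, and it generates the rows (12)–(14). A balanced vector $r$ supported on $F$ has the expansion
$$r=r_1\psi_3+\big(r_2-(1-\theta)r_1\big)\psi_1+\big(r_3-\theta r_1\big)\psi_2.$$
For the residuals in Table 2, all these coefficients are automatically nonnegative except one for R6 and one for R7. Those two require
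$$\tau\ge\theta\alpha,\qquad\tau\ge(1-\theta)(1-\alpha).\tag{17}$$
So factorizations correspond bijectively to the pairs $(\beta,\alpha)$ that satisfy the linear system and (17).

Adding the inequalities (17) with weights $1-\theta$ and $\theta$ gives $\tau\ge\theta(1-\theta)$. By Lemma 13, $\beta$ then encodes a satisfying assignment. For each such $\beta$ we have $\tau=\theta(1-\theta)$ and $\theta<1$, so (17) has exactly one solution in $[0,1]$, namely $\alpha=1-\theta$.

Hence the factorizations of $Y$ are in bijection with the satisfying assignments of the circuit, and each has at most three missing vertices. This proves NP-hardness for every $k\ge3$.

Finally, the assignment can be read from a factorization through (15). A polynomial-time algorithm for the uniquely factorizable instances would thus solve every circuit with exactly one satisfying assignment. By Valiant and Vazirani [21], this implies NP = RP. ∎

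**Remark.** These matrices have nonnegative rank $m-1$ if the circuit is satisfiable, and $m$ otherwise. It is therefore NP-hard to decide whether the trivial product $Y=YI$ can be shortened at all, even when the kernel of $Y$ is one-dimensional.

## 5. CONCLUSIONS

For exact NMF with inner dimension equal to the rank, the number of missing vertices determines the complexity. One allows a fast parallel algorithm, two make the problem P-complete, and three make it NP-complete. For every fixed number, the candidate sets of visible vertices can be listed in NC, so the difficulty lies entirely in placing the missing ones. Uniqueness, which separable simplex factorizations enjoy, does not by itself make that step tractable unless NP = RP. Our results concern exact factorization. We make no claim about noisy data, and the reductions do not rule out efficient approximation.
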